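# Exact Non-intrusive Backpropagation through Legacy Numerical Solvers by Low-dimensional Replay

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network to accelerate a numerical solver requires the gradient of the solver, which legacy codes do not provide. Existing non-intrusive methods estimate it from random directional derivatives, and their variance grows with the problem size $d$ unless a surrogate model already predicts the gradient. We show that a large class of black-box solvers can be differentiated with no variance and no surrogate. These are the solvers that reach their problem through $k$ callbacks, whose transposed Jacobians we can apply, and that commute with isometries. They include Krylov methods, Anderson acceleration and L-BFGS. One full-size run and at most $k(k+1)/2$ directional derivatives of the unmodified code in dimension at most $2k$ determine the exact gradient. This count is optimal up to one query, and for solvers with $m\le k$ work vectors the optimal count is $\Theta(mk)$. We then prove a black-box version of the Baur–Strassen theorem: the hidden recurrences can be reconstructed from small runs, and the gradient costs $O(mkd)$ operations plus a term independent of $d$. Finally, we determine which symmetry groups containing the coordinate permutations allow a dimension-free number of queries.

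## 1 Introduction

Machine learning can speed up a classical solver by choosing its initial guess or other parameters for each problem instance. The best choice depends on how the solver behaves, so the network should be trained through the solver (Arisaka & Li, 2023). Methods for obtaining the necessary gradient fall into two groups.

Methods in the first group are intrusive. They apply automatic differentiation to the source code, or use an adjoint derived for a known algorithm. They obey the *cheap gradient principle*: a gradient costs a constant multiple of one evaluation, whatever the number of inputs (Baur & Strassen, 1983; Griewank & Walther, 2008). They are unavailable when the code cannot be read or changed.

Methods in the second group only run the solver. For a loss $L$ on $\mathbb R^d$, the forward gradient (Baydin et al., 2022) uses one random directional derivative and has variance $(d-1)\|\nabla L\|^2$. Arisaka & Li (2024) use a learned surrogate $\hat L$ as a control variate, which changes the variance to

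$$(d-1)\,\|\nabla L-\nabla\hat L\|^2. \tag{1}$$

However, their dimension-free convergence rate assumes that the surrogate error decays at a dimension-free rate. This leaves open whether an unknown solver can be differentiated as cheaply as a known one. As future work, they suggest a surrogate made of a differentiable reimplementation at a smaller problem size and a learned correction.

We show that the legacy code itself, run at a smaller size, needs neither reimplementation nor correction. The small problem is an isometric copy of the $k$ vectors that the solver received during the real run. A solver that uses only linear combinations and inner products cannot tell this copy from the original.

The contributions of this paper are the following.

1. In Section 3, we obtain the exact gradient of any coordinate-free solver from one full-size run and at most $k(k+1)/2$ small probes.
2. In Section 4.1, we reduce the count to $(2m+1)k$ for programs with $m$ vector registers. We also prove our main result, a cheap gradient principle for such programs that does not use their code.
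3. In Section 4.2, we prove matching lower bounds. We also show that a symmetry group containing the permutations either allows $O(k^2)$ queries or forces $d$.
4. In Section 5, we show that for symmetric problems the solver, the operator and the preconditioner can all be black boxes.

## 2 Related Work

**Differentiating iterative solvers.** Implicit differentiation (Blondel et al., 2022) differentiates the converged solution, which carries no information about the quality of the initial guess. Derivatives of truncated iterations are known for particular methods, including conjugate gradients (Gratton et al., 2014), Lanczos and Arnoldi iterations (Krämer et al., 2024), and block implicit solvers (Shu et al., 2026). Hovland & Hückelheim (2024) differentiate Krylov codes by source transformation. These approaches to truncated iterations need the algorithm or its code. Ours needs neither.

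**Black-box gradient estimation.** Recent control variate methods adapt to the quality of a gradient prediction (Ryabchenko et al., 2026; Wang et al., 2026), and retain the dimension factor when the prediction is poor. Halikias et al. (2026) prove general obstructions to working without a transpose. Curtis et al. (1974) save finite differences by exploiting a known sparsity pattern. The Jacobians considered here are generally dense, and we reduce the size of the runs as well as their number.

**Gram matrices and hidden states.** It is classical that orthogonally equivariant maps are governed by inner products; see Villar et al. (2021). This fact underlies performance estimation (Drori & Teboulle, 2014) and vector-free L-BFGS (Chen et al., 2014), both of which concern known algorithms. Our reconstruction of hidden registers is a nonlinear relative of minimal realization (Ho & Kalman, 1966). We also borrow randomized sampling of rank-structured matrices (Martinsson, 2011) and sparse subspace embeddings (Clarkson & Woodruff, 2013; Nelson & Nguyen, 2013).

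## 3 Method: Backpropagation by Replay

In meta-solving, a network $\Psi$ with weights $\omega$ maps a task $\tau$ to a solver parameter $\theta=\Psi(\tau;\omega)$. Training requires the gradient of the resulting loss $L(\theta)$ for each sampled task. We fix a task and describe the solver by what crosses its interface.

**Definition 3.1 (Solver and tape).** In round $t=1,\dots,k$, a deterministic solver reads $y_t\in\mathbb R^n$ and then writes $x_t\in\mathbb R^n$ and $s_t\in\mathbb R$. We call $Y=[y_1,\dots,y_k]$ the *tape* and write $F(Y)=(X(Y),s(Y))$. The solver can be run on any tape in any dimension $n$. Outputs after a stop or an error are taken to be zero.

In the real run, $n=d$ and the inputs come from callbacks:

$$y_t=\phi_t(\theta,x_{<t},s_{<t}),\qquad L(\theta)=\mathcal L(\theta,X,s).$$

For example, $y_1$ is the initial guess and $y_2$ is the right-hand side. Later inputs are products of $x_{t-1}$ with the matrix or the preconditioner, and $s_t$ reports a residual norm. PETSc's shell matrices and shell preconditioners provide such an interface. A scalar input $\eta$, such as a hyperparameter or a line-search value, can be encoded by two inputs $e$ and $\eta e$ and decoded as $\langle e,\eta e\rangle/\langle e,e\rangle$.

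**Definition 3.2 (Coordinate-free solver).** A solver is *coordinate-free* if $X(UY)=UX(Y)$ and $s(UY)=s(Y)$ for every matrix $U$, square or not, with $U^\top U=I$.

Any solver whose vector operations are linear combinations and inner products has this property, whatever its scalar logic. Options whose defaults depend on $n$ must be held fixed. The callbacks need not have any symmetry.

From now on, $Y\ne0$ is the recorded tape and $d\ge2k$. We assume that $F$, the callbacks and $\mathcal L$ are differentiable at the recorded points, and that the sequence of callbacks is locally constant in $\theta$. We also assume access to vector-Jacobian products of the callbacks and of $\mathcal L$. Section 5 shows when callback evaluations alone suffice.

**Definition 3.3 (Adjoint routine).** For $t=k,\dots,1$, an *adjoint routine* receives $(\bar x_t,\bar s_t)$ and returns

$$\bar y_t=\nabla_{y_t}\sum_{j\ge t}\big(\langle\bar x_j,x_j(Y)\rangle+\bar s_js_j(Y)\big).$$

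By the chain rule, this routine and one vector-Jacobian product per callback give $\nabla L(\theta)$.

A *probe in dimension $n$* returns a directional derivative $DF(Y')[\Delta]$ for chosen $Y',\Delta\in\mathbb R^{n\times k}$. It is the limit of a finite difference of two runs with scripted inputs, so it never calls the real callbacks. A *second-order probe* returns $D^2F(Y')[\Delta,\Delta']$ and corresponds to four runs. A *query* is a run or a probe of either order.

As in the convergence analysis of Arisaka & Li (2024), we treat directional derivatives as exact. Appendix A.2 bounds the finite difference error of Algorithm 1. We count operations in exact real arithmetic and charge $O(dk^2)$ for a thin singular value decomposition.

Write $Y=QR$, where $r=\operatorname{rank}Y$, $Q\in\mathbb R^{d\times r}$ has orthonormal columns, and $R\in\mathbb R^{r\times k}$. The following lemma splits the Jacobian into two small pieces.

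**Lemma 3.4 (Splitting).** *For a coordinate-free solver there is an upper triangular $C\in\mathbb R^{k\times k}$ such that $X=YC$ and, for all $\Delta$,*

$$DX(Y)[\Delta]=Q\,DX(R)[Q^\top\Delta]+(I-QQ^\top)\Delta C,\qquad Ds(Y)[\Delta]=Ds(R)[Q^\top\Delta]. \tag{2}$$

Let $K=DF(R)$ and let $K^*$ be its adjoint. Transposing (2) gives

$$\bar y_t=Q\,\big[K^*(Q^\top\bar X,\bar s)\big]e_t+(I-QQ^\top)\sum_{j\ge t}C_{tj}\bar x_j. \tag{3}$$

An output never depends on a later input, so (3) involves only $(\bar x_j,\bar s_j)$ with $j\ge t$.

> **Algorithm 1: Meta-solving by replay**
>
> Repeat until training stops:
>
> 1. **Forward computation.** Sample $\tau$ and set $\theta=\Psi(\tau;\omega)$. Run the solver once, recording $Y$, $X$ and $s$.
> 2. **Replay.** Factor $Y=QR$. For skew-symmetric $\Omega$, set $K[\Omega R]=(\Omega Q^\top X,0)$. Complete $K$ by probing at $R$ along an orthonormal basis of the remaining directions. If $r=k$, set $C=R^{-1}Q^\top X$. Otherwise, read $C$ from one probe at $\binom R0$ in direction $\binom0{I_k}$.
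> 3. **Backward computation.** For $t=k,\dots,1$, evaluate (3) and propagate $\bar y_t$ through $\phi_t$.
> 4. **Update.** Propagate $\nabla L(\theta)$ through $\Psi$ and update $\omega$.

**Theorem 3.5 (Exact gradient by replay).** *For every coordinate-free solver, Algorithm 1 implements the adjoint routine exactly. Besides the recorded run, it uses at most $k(k+1)/2$ probes, each in dimension at most $2k$, and $O(dk^2+k^4)$ operations.*

Proofs for this section and the next are in Appendix A.1. If a solver is only approximately coordinate-free, the output of Algorithm 1 can serve as $\nabla\hat L$ in (1), which restores unbiasedness.

## 4 Analysis

### 4.1 A Cheap Gradient Principle

A short recurrence such as conjugate gradients spends $O(kd)$ operations outside its callbacks. Theorem 3.5 is therefore still a factor $k$ more expensive than backpropagation. Removing this factor requires discovering which few inner products the hidden program uses.

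**Definition 4.1 (Vector program).** A *vector program* has $m$ vector registers, initially zero, and any number of scalar registers. Its code does not depend on $n$. Besides reading and writing, it can form linear combinations and inner products of vector registers, apply real-analytic functions to scalars, and branch on the sign of a scalar. It is *straight-line* if it has no branches and its scalar operations are constants and $+,-,\times,\div$.

Conjugate gradients and BiCGSTAB with a fixed iteration count are straight-line programs with $m=O(1)$.

A vector program can also be executed on a symmetric $k\times k$ matrix $H$. The registers then hold coefficient vectors in $\mathbb R^k$, reading $y_t$ loads $e_t$, and the inner product of $a$ and $b$ is $a^\top Hb$. Denote the outputs by $c(H)=(C(H),\sigma(H))$, so that

$$X(Y)=YC(Y^\top Y),\qquad s(Y)=\sigma(Y^\top Y). \tag{4}$$

Let $\mathcal O$ be the interior of the set of $H$ on which the program executes the same instructions as in the recorded run, without error. Then $c$ is analytic on $\mathcal O$. We assume that $G=Y^\top Y$ lies in $\mathcal O$, which holds if no data-dependent branch is tied.

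The tape has *margin* $\delta\in(0,1)$ if $Y^\top SY\in\mathcal O$ for every symmetric $S$ with $\|S-I\|_2\le\delta$. Since $\mathcal O$ is open, some positive margin exists.

**Theorem 4.2 (Black-box cheap gradient principle).** *Let the solver be an unknown vector program with $m$ registers, and let $\gamma\in(0,1)$. Given the recorded run, randomized algorithms whose queries are all in dimension $k$ implement the adjoint routine exactly in the following cases.*

*(a) **(Few probes)** If $m$ is known and $Y$ has rank $k$, then $(2m+1)k$ probes and $O(dk^2)+\operatorname{poly}(k)$ operations suffice with probability one.*

*(b) **(Straight-line programs)** If the program is straight-line, then for almost every tape, $O(mk^4)$ queries and*

$$O(mkd)+\operatorname{poly}(k)/\gamma$$

*operations suffice with probability at least $1-\gamma$.*

*(c) **(General programs)** Given $\delta$, the conclusion of (b) holds for any vector program and almost every tape of margin $\delta$, with $O(mkd)+\operatorname{poly}(k)/(\gamma\delta^2)$ operations.*

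*For rank-deficient tapes and the null sets excluded in (b) and (c), the same algorithms, applied to a random perturbation of the tape of small size $\epsilon$, give $\nabla L+O(\epsilon)$. Their cost does not depend on $\epsilon$.*

The solver needs $kd$ operations merely to read its inputs. For $m=O(1)$, the term $O(mkd)$ is thus within a constant factor of its own cost. The same is true of GMRES and L-BFGS, which spend order $mkd$ operations themselves. Part (b) therefore recovers the Baur–Strassen guarantee for short recurrences without access to the program, up to an additive term independent of $d$. Part (c) allows square roots, line searches and stopping tests. Neither part needs to know $m$.

The main difficulty is that a register may influence the outputs only through inner products, as the shadow residual of BiCGSTAB does. We detect such registers through the derivatives of $c$ with respect to inner products between past and future inputs. These derivatives span a space of dimension at most $m$. We show that this space can be found by running the solver on random Gram matrices that agree with the few inner products measured so far. It then tells us which inner products to measure next.

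### 4.2 Lower Bounds

Fix the callbacks, the loss and $\theta$, all known to the algorithm. Call a family of solvers *$N$-hard* if, for every $q\ge1$ and every randomized adaptive algorithm that makes $q$ queries and returns $h$, some member with $\nabla L\ne0$ satisfies

$$\mathbb E\|h-\nabla L\|^2\ge(1-q/N)\,\|\nabla L\|^2,$$

and if the same holds with $N/q-1$ in place of $1-q/N$ whenever $h$ is unbiased on the family. In particular, an exact gradient then needs $N$ queries.

**Theorem 4.3 (Optimality).** *Let $1\le m\le k$ and $d\ge k(k+1)/2$. There are an invertible $A$ and an initial guess $\theta$ such that, for $y_1=\theta$, $y_{t+1}=Ax_t$ and $L=s_k$, the straight-line programs with $m$ registers are $N$-hard with*

$$N=mk-m(m-1)/2.$$

Taking $m=k$ shows that Theorem 3.5 is optimal up to one query, counting the recorded run. Since $N\ge mk/2$, Theorem 4.2(a) is optimal up to a constant factor.

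The next theorem shows how much symmetry is needed for a dimension-free count.

**Theorem 4.4 (Dichotomy).** *Let $d\ge2k+3$, and let $\mathcal G$ be a closed subgroup of $O(d)$ that contains the permutation matrices. Consider the differentiable solvers in dimension $d$ that satisfy the identities of Definition 3.2 for all $U\in\mathcal G$.*

*(a) **(Infinite group)** If $\mathcal G$ is infinite, then $k^2+k+1$ probes in dimension $d$ determine $DF(Y)$.*

*(b) **(Finite group)** If $\mathcal G$ is finite, then this family is $d$-hard for a suitable $\theta$, already with $k=1$, $y_1=\theta$ and $L=s_1$.*

For $q=1$, part (b) gives exactly the variance factor $d-1$ of the forward gradient. That estimator is thus worst-case optimal among unbiased one-query estimators for solvers known only to treat all coordinates alike.

## 5 Application: Learning Initial Guesses for Legacy Solvers

### 5.1 Symmetric Problems

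The remaining requirement is the vector-Jacobian product of each callback. For symmetric Jacobians it is a directional derivative, an observation also used by Domke (2012) for known optimizers.

**Corollary 5.1.** *Let the solver be coordinate-free with $y_1=\theta$. Suppose that every other input is constant or equals $\phi_t(x_{t-1})$, where $D\phi_t$ is symmetric. Then one solve, one directional derivative per callback invocation, and the small probes of Theorem 3.5 give $\nabla L(\theta)$ exactly.*

*Proof.* Use $D\phi_t^\top\bar y_t=D\phi_t\,\bar y_t$ in Algorithm 1. ∎

The corollary covers symmetric linear systems with symmetric preconditioners, such as Jacobi, incomplete Cholesky, or a symmetric multigrid cycle. There, a directional derivative is just one more application of the operator. It also covers the minimization of a twice differentiable energy, convex or not, through its gradient routine.

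| Method | Full-size runs | Small probes | Mean squared error |
|---|---|---|---|
| Coordinate differences | $d+1$ | none | $0$ |
| Forward gradient | $2$ | none | $(d-1)\Vert\nabla L\Vert^2$ |
| Control variate forward gradient | $2$ | none | $(d-1)\Vert\nabla L-\nabla\hat L\Vert^2$ |
| Replay | $1$, plus one extra evaluation per callback invocation | at most $k(k+1)/2$ | $0$ |

*Table 1. Cost of one gradient under Corollary 5.1, with exact directional derivatives.*

Training therefore produces the same iterates as training through a differentiable solver. If $L$ is strongly convex and smooth with condition number $\kappa$, gradient descent contracts the optimality gap by $1-1/\kappa$ per step. The corresponding bound for the forward gradient in Arisaka & Li (2024) is $1-1/(\kappa d)$.

For scale, take $d=10^7$, $k=200$ and $m=6$. Theorem 4.2(a) uses 2,600 probes on vectors of length 200, whose dimensions add up to about 5% of $d$.

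### 5.2 Krylov Solvers without Callbacks

Suppose an executable takes a matrix $A$ and an initial residual $b$, and runs a vector program with fewer than $k$ hidden products with $A$. We can then generate the tape $y_t=A^{t-1}b$ ourselves. The program applies $A$ only to vectors in the span of $y_1,\dots,y_{k-1}$. Its output is therefore unchanged if $A$ is replaced by

$$A(Y)=[y_2,\dots,y_k]\,[y_1,\dots,y_{k-1}]^{+}.$$

Define a solver by $x_t=y_t$ for $t<k$, with $x_k$ the output of the executable on $(A(Y),y_1)$. It is coordinate-free because $A(UY)=UA(Y)U^\top$. It is differentiable if $y_1,\dots,y_{k-1}$ are independent and no branch is tied. Theorem 3.5 then gives the gradient from products with $A$ and $A^\top$ and runs on matrices of order at most $2k$.

## 6 Conclusion

We showed that a coordinate-free legacy solver can be differentiated exactly by replaying it in low dimension, and we determined how many replays are needed. For vector programs, the replays reveal enough of the hidden algorithm to give a cheap gradient principle.

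These results are theoretical. We have not run experiments or analyzed rounding errors, which can be significant in Krylov methods. The algorithms of Theorem 4.2(b) and (c) use exact rank decisions, their additive terms are large, and the margin can be small. Theorem 3.5 and Theorem 4.2(a) are the natural starting points for an implementation, and their floating-point analysis is the next question.

## A Appendix

### A.1 Proofs

#### Proof of Lemma 3.4

If $U$ has orthonormal columns whose span contains the columns of $Y$, then $F(Y')=(U^\top X(UY'),s(UY'))$ is differentiable at $Y'=U^\top Y$. Taking $U=Q$ proves (2) when the columns of $\Delta$ lie in the range of $Q$.

Now let $\Delta=uz^\top$, where $u$ is a unit vector with $Q^\top u=0$. Since

$$Y+\epsilon uz^\top=[Q\ \ u]\binom{R}{\epsilon z^\top},$$

we have $DX(Y)[uz^\top]=Qa(z)+u\,b(z)^\top$ and $Ds(Y)[uz^\top]=p(z)$, with linear maps $a,b,p$ that do not depend on $u$. Replacing $u$ by $-u$ negates both left sides, so $a=0$ and $p=0$. Write $b(z)^\top=z^\top C$. Linearity gives (2). Since $x_t$ does not depend on $y_i$ for $i>t$, the matrix $C$ is upper triangular.

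For skew-symmetric $\Omega$, differentiating along $e^{\epsilon\Omega}Y$ gives

$$DF(Y)[\Omega Y]=(\Omega X,0). \tag{5}$$

Take $\Omega=uv^\top-vu^\top$ with $v$ in the range of $Q$. Because $X=QX(R)$, equations (2) and (5) give $uv^\top YC=uv^\top X$. This holds for all such $v$, so $X=YC$. ∎

#### Proof of Theorem 3.5

Identity (5), applied at $R$, gives $K$ on the matrices $\Omega R$. Choose $Q$ by the singular value decomposition, so that $R=[\operatorname{diag}(\rho_1,\dots,\rho_r)\ \ 0]V^\top$. Let $E_{ij}$ denote the $r\times k$ matrix units. The matrices $\Omega R$ have the orthogonal basis

$$(\rho_jE_{ij}-\rho_iE_{ji})V^\top,\qquad i<j\le r.$$

An orthogonal basis of the complement consists of $(\rho_iE_{ij}+\rho_jE_{ji})V^\top$ for $i<j\le r$, and $E_{ij}V^\top$ for $j=i$ or $j>r$. Its size is

$$rk-\frac{r(r-1)}2=\frac{k(k+1)}2-\frac{(k-r)(k-r+1)}2.$$

If $r=k$, the equation $X=YC$ determines $C$. If $r<k$, the count leaves room for one more probe. Since $r+k\le d$, formula (2) shows that the probe at $\binom R0$ in direction $\binom0{I_k}$ has vector part $\binom0C$. Hence $K$ and $C$ are exact, and so is (3).

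The factorization costs $O(dk^2)$. In each backward round, the products with $Q$ and $Q^\top$ and the sum in (3) cost $O(dk)$. Adding the contribution of the new pair $(\bar x_t,\bar s_t)$ to $K^*(Q^\top\bar X,\bar s)$ takes $rk$ inner products of length $r+1$ and one multiplication by $V^\top$, which is $O(k^3)$. Summing over the rounds completes the proof. ∎

#### Proof of Theorem 4.2

If $H=R^\top R\in\mathcal O$ is positive definite, with $R$ square, then (4) gives $c(H)$ from one run at $R$. One probe at $R$ in direction $\frac12R^{-\top}E$ then gives $Dc(H)[E]$. Differentiating (4) again, $O(1)$ queries give $D^2c(H)[E,E']$.

We identify $\mathbb R^t$ with the span of $e_1,\dots,e_t$ in $\mathbb R^k$. For $u\in\mathbb R^t$ and $j>t$, put $E(u,j)=ue_j^\top+e_ju^\top$. For $H\in\mathcal O$, the *test vectors at cut $t$* are the following vectors of $\mathbb R^t$, for all $j>t$:

- the truncated column $C(H)_{\le t,j}$;
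- for each scalar component $c_\alpha$ of $c$, the vector $w$ defined by $u^\top w=Dc_\alpha(H)[E(u,j)]$ for all $u\in\mathbb R^t$.

Let $W_t(H)$ be their span.

**Lemma A.1.** *There is a subspace $M_t\subset\mathbb R^t$ of dimension at most $m$, depending only on the leading $t\times t$ block of $H$, such that $W_t(H)\subset M_t$.*

*Proof.* The case $t=k$ is trivial. Otherwise, let $M_t$ be the span of the registers just before $y_{t+1}$ is read. Until then, every register lies in $\mathbb R^t$, so only the leading block has been used. Afterwards, every register lies in $M_t\oplus\operatorname{span}(e_{t+1},\dots,e_k)$. This proves the claim for the truncated columns.

Let $u\in\mathbb R^t$ be orthogonal to $M_t$. For any two registers $a,b$ at any moment,

$$a^\top E(u,j)b=(a^\top u)b_j+a_j(u^\top b)=0.$$

Indeed, $a_j=b_j=0$ before $y_{t+1}$ is read, and $a^\top u=b^\top u=0$ afterwards. By induction on the instructions, adding a multiple of $E(u,j)$ to $H$ does not change the execution. So $u$ is orthogonal to the remaining test vectors. ∎

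**Part (a).** We may replace $m$ by $\min(m,k)$. Let $\Gamma^j$ be the symmetric gradient at $G$ of

$$H\mapsto(Y^\top\bar x_j)^\top C(H)e_j+\bar s_j\sigma_j(H).$$

By (4),

$$\bar y_t=\sum_{j\ge t}\big(C_{tj}\bar x_j+2Y\Gamma^je_t\big).$$

It suffices to recover each $\Gamma=\Gamma^j$ when $(\bar x_j,\bar s_j)$ arrives. One stored value $Dc(G)[E]$ supplies $\langle\Gamma^j,E\rangle$ for every $j$.

Draw a Gaussian matrix $\Omega\in\mathbb R^{k\times m}$, and let subscripts select its rows. With at most $(2m+1)k$ probes we measure, for all $t$,

$$\Gamma_{tt},\qquad\Omega_{<t}^\top\Gamma_{<t,t},\qquad\Gamma_{t,>t}\Omega_{>t}.$$

Suppose the leading $t\times t$ block of $\Gamma$ is known, and put $J=\Gamma_{\le t,>t}$. Subtracting known entries from the third family of measurements gives $J\Omega_{>t}$. By Lemma A.1, $\operatorname{rank}J\le m$. Almost surely, therefore, $J\Omega_{>t}$ has the same range as $J$, and $\Omega_{\le t}^\top$ is injective on that range. The second family then determines the first column of $J$, and the first family completes the next leading block.

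The true cotangents do not depend on $\Omega$, so with probability one this succeeds for all $t$ and $j$. The work on vectors of length $d$ is $O(dk^2)$.

**Parts (b) and (c).** In case (b), set $\delta=1/2$. We construct an explicit program that uses $O(mk)$ vector operations and agrees with the solver near $Y$. We then differentiate that program.

*Step 1: the relevant memory.* For $H\in\mathcal O$, let $V_t(H)$ be the span of $W_t(H')$ over all $H'$ in a small ball around $H$ that share its leading $t\times t$ block. By Lemma A.1, $\dim V_t(H)\le m$. Also $V_0=V_k=\{0\}$. Deleting the last coordinate of a test vector at cut $t$, or of $C(H)e_t\in\mathbb R^t$, gives a test vector at cut $t-1$. Hence

$$V_t(H)\subset V_{t-1}(H)\oplus\mathbb Re_t,\qquad C(H)e_t\in V_{t-1}(H)\oplus\mathbb Re_t. \tag{6}$$

By analyticity, $V_t(H)$ is spanned by the test vectors at $H$ and their partial derivatives of all orders in the entries outside the leading block. These are analytic functions of $H$. On each component of $\mathcal O$, the dimension of $V_t$ therefore equals its maximum outside the zero set of a nonzero analytic minor.

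Call $H$ *regular* if this maximum is attained for every $t$. The regular points form an open subset of $\mathcal O$ of full measure, on which all the dimensions are locally constant. The map $Y\mapsto Y^\top Y$ is a submersion at matrices of rank $k$. So almost every tape has rank $k$ and a regular Gram matrix, and we assume this of $Y$.

*Step 2: a known ball around $G$.* Let $\Pi$ be an $n_0\times d$ matrix with independent columns, each containing one random sign in a uniformly random row. Put $\hat G=(\Pi Y)^\top(\Pi Y)$, which costs $O(dk+n_0k^2)$ operations. If $q_i^\top$ are the rows of $YG^{-1/2}$, expanding the square gives

$$\mathbb E\|G^{-1/2}\hat GG^{-1/2}-I\|_F^2=\frac1{n_0}\sum_{i\ne j}\big(\|q_i\|^2\|q_j\|^2+\langle q_i,q_j\rangle^2\big)\le\frac{k^2+k}{n_0}.$$

Take $n_0=\lceil64(k^2+k)/(\gamma\delta^2)\rceil$. By Markov's inequality, the Frobenius norm is at most $\delta/8$ with probability at least $1-\gamma$. We condition on this event.

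Define the Euclidean norm $|E|=\|\hat G^{-1/2}E\hat G^{-1/2}\|_F$ and the ball $\mathcal B=\{H:|H-\hat G|<\delta/2\}$ of symmetric matrices. Then

$$|G-\hat G|\le\frac{\delta/8}{1-\delta/8}\le\frac\delta7,$$

so $G\in\mathcal B$. Every $H\in\mathcal B$ satisfies $\pm(H-G)\preceq\frac9{14}\delta\hat G\preceq\delta G$. Thus $\mathcal B$ consists of positive definite matrices, and in case (c) it lies in $\mathcal O$.

We will use the following *identity principle*. Let $\mathcal A$ be an affine space meeting $\mathcal B\cap\mathcal O$, equipped with its own Lebesgue measure. Then almost every point of $\mathcal A\cap\mathcal B$ lies in $\mathcal O$. Moreover, an affine function of $(c,Dc)$ that vanishes on a subset of $\mathcal A\cap\mathcal B\cap\mathcal O$ of positive measure vanishes on all of it. In case (c), this holds because $c$ is analytic on the convex set $\mathcal B$. In case (b), it holds because $c$ is rational and $\mathcal O$ is the complement of the zero set of a polynomial.

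*Step 3: few inner products determine the memory.* Write $V_t=V_t(G)$, and define the decreasing affine spaces of symmetric matrices

$$\mathcal A_t=\{H:\ H_{jj}=G_{jj}\ \text{ and }\ (H-G)_{<j,j}\perp V_{j-1}\ \text{ for all }j\le t\}.$$

**Lemma A.2.** *The following hold for any $G\in\mathcal B\cap\mathcal O$ and all $t$.*

*(i) If $H\in\mathcal A_t\cap\mathcal B\cap\mathcal O$, then $W_t(H)\subset V_t$, $C(H)e_t=C(G)e_t$ and $\sigma_t(H)=\sigma_t(G)$.*

*(ii) If $V'$ is a proper subspace of $V_t$, then $W_t(H)\not\subset V'$ for almost every $H\in\mathcal A_t\cap\mathcal B$.*

*Proof.* We prove (i) by induction on $t$, starting from $W_0=V_0=\{0\}$. The direction space of $\mathcal A_t$ is $\mathcal N_t\oplus\mathcal F_t$. Here

$$\mathcal N_t=\operatorname{span}\{E(u,j):j\le t,\ u\in\mathbb R^{j-1},\ u\perp V_{j-1}\},$$

and $\mathcal F_t$ consists of the symmetric matrices whose leading $t\times t$ block is zero.

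For $j\le t$ we have $\mathcal A_t\subset\mathcal A_{j-1}$. The induction hypothesis at cut $j-1$ thus shows that $Dc(H)$ vanishes on $\mathcal N_t$ for all $H\in\mathcal A_t$ near $G$. Consequently,

$$c(G+E+E')=c(G+E')\qquad\text{for all small }E\in\mathcal N_t,\ E'\in\mathcal F_t.$$

Test vectors at cut $t$ involve only values of $c$ and derivatives along $\mathcal F_t$. Hence $W_t(G+E+E')=W_t(G+E')\subset V_t$. The outputs of round $t$ at $G+E'$ equal those at $G$, because the leading blocks agree. So (i) holds near $G$ in $\mathcal A_t$, and the identity principle extends it.

For (ii), take a nonzero $u\in V_t$ orthogonal to $V'$. If $u\perp W_t(H)$ on a set of positive measure, the identity principle gives $u\perp W_t(G+E')$ for all small $E'\in\mathcal F_t$. Then $u\perp V_t$, a contradiction. ∎

*Step 4: the explicit program.* Let $m_t=\dim V_t$. We maintain a basis matrix $B_t\in\mathbb R^{t\times m_t}$ of $V_t$ and the vectors $Z_t=[y_1,\dots,y_t]B_t$. Round $t$ consists of four operations.

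1. Compute $\|y_t\|^2=G_{tt}$ and $Z_{t-1}^\top y_t=B_{t-1}^\top G_{<t,t}$. Together with the earlier rounds, these give linearly independent equations for $\mathcal A_t$.

2. Draw $k$ independent points uniformly from $\{P:|P-\hat G|<\delta/7\}$. Project them onto $\mathcal A_t$ in the norm $|\cdot|$ to obtain $H_1,\dots,H_k$. Since $G\in\mathcal A_t$, we have $|H_i-G|<2\delta/7$, so $H_i\in\mathcal B$. Each $H_i$ has a density on $\mathcal A_t$, so it lies in $\mathcal O$ almost surely.

3. Query the solver for all test vectors at cut $t$ at these points. By Lemma A.2, they lie in $V_t$, and each new point almost surely enlarges their span until it equals $V_t$. Select $m_t$ independent ones.

4. Put $\tilde B_t=\operatorname{diag}(B_{t-1},1)$. By (6), the selected vectors are the columns of $\tilde B_tT'$ for some $T'$ of rank $m_t$. Multiply $T'$ on the right by the inverse of a nonsingular $m_t\times m_t$ submatrix, obtaining a matrix $T_t$ that contains the identity among its rows. Solve $\tilde B_tb_t=C(H_1)e_t$, and set

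$$B_t=\tilde B_tT_t,\qquad Z_t=[Z_{t-1},y_t]T_t,\qquad x_t=[Z_{t-1},y_t]b_t,\qquad s_t=\sigma_t(H_1).$$

By (4), (6) and Lemma A.2(i), these are the solver's outputs.

Because $T_t$ contains the identity, forming $Z_t$ takes $m_t(m_{t-1}+1-m_t)$ scaled vector additions and $m_t$ copies. The factors $m_{t-1}+1-m_t$ are nonnegative and sum to $k$. The inner products and the output take $O(m)$ vector operations per round. The total cost is $O(mkd)+\operatorname{poly}(k)$ operations and $O(k^4)$ queries.

*Step 5: differentiation.* Freeze $\hat G$, the random points before projection, the choice of test vectors, and all pivots. Step 4 becomes a fixed sequence of arithmetic operations and evaluations of components of $c$ and $Dc$. We claim that it computes $F(Y')$ for every $Y'$ near $Y$.

Let $G'=Y'^\top Y'\in\mathcal B\cap\mathcal O$. Suppose that for $j<t$ the computed $B_j$ depend analytically on $Y'$ and are bases of $V_j(G')$. The equations in operation 1 then define the space $\mathcal A_t$ belonging to $G'$. They remain independent, so the projections are analytic in $Y'$ and remain in $\mathcal B\cap\mathcal O$.

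By Lemma A.2(i) at $G'$, the selected test vectors lie in $V_t(G')$. They remain independent by continuity, and $\dim V_t(G')=m_t$ by regularity, so they form a basis. The systems in operation 4 are consistent by (6), and the pivots remain nonzero. Thus $B_t$ is an analytic basis of $V_t(G')$, and the outputs of round $t$ are correct. The claim follows by induction.

Reverse-mode differentiation of a fixed sequence of operations costs a constant times their number, plus the vector-Jacobian products of the other functions it calls (Griewank & Walther, 2008). Each round uses $O(mk)$ scalar components of $c$ or $Dc$. Each of their gradients takes $O(k^2)$ queries, for $O(mk^4)$ queries in total.

Rounds before $t$ do not use $y_t$. Hence $\bar y_t$ is complete once round $t$ has been reversed, as Definition 3.3 requires. Adding the cost of Step 2 proves (b) and (c).

**Exceptional tapes.** The condition $Y^\top Y\in\mathcal O$ is open in $Y$. So is the margin condition, because $\{S:\|S-I\|_2\le\delta\}$ is compact. Let $\Xi$ be uniform in the unit Frobenius ball. For small $\epsilon$, the tape $Y'=Y+\epsilon\Xi$ therefore satisfies the relevant hypotheses almost surely.

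The algorithms need only the tape, with one small run to obtain $C$ in part (a), and they return the adjoint of $DF(Y')=DF(Y)+O(\epsilon)$. With the callback Jacobians held at their recorded values, the chain rule expresses $\nabla L$ as a polynomial in $DF(Y)$. The resulting error is $O(\epsilon)$. ∎

#### Proofs of Theorems 4.3 and 4.4

Both lower bounds use a standard Gaussian conditioning argument.

**Lemma A.3.** *Consider solvers indexed by $\beta\in\mathbb R^N$ with $x_t=y_t$ for all $t$, $s_t=0$ for $t<k$, and $s_k$ linear in $\beta$. Let $L=s_k$. If $\beta\mapsto\nabla L(\theta)$ is injective, then the family is $N$-hard.*

*Proof.* After a linear change of $\beta$, we may identify it isometrically with $\nabla L(\theta)$. Let $\beta$ be standard Gaussian. Each query reveals one linear functional of $\beta$, determined by the earlier answers and the algorithm's random seed. By induction, given the seed and $q$ answers, $\beta$ is Gaussian with covariance an orthogonal projector of rank at least $N-q$.

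Its conditional mean $\mu$ therefore satisfies $\mathbb E\|\beta-\mu\|^2\ge N-q$ and $\mathbb E\|\mu\|^2\le q$. The first inequality gives

$$\mathbb E\|h-\beta\|^2\ge(1-q/N)\,\mathbb E\|\beta\|^2.$$

If $h$ is unbiased with finite second moment, then

$$N=\mathbb E\langle h,\beta\rangle=\mathbb E\langle h,\mu\rangle\le(q\,\mathbb E\|h\|^2)^{1/2}.$$

Hence $\mathbb E\|h-\beta\|^2=\mathbb E\|h\|^2-N\ge(N/q-1)\,\mathbb E\|\beta\|^2$. This bound is trivial if the second moment is infinite. Each averaged inequality implies the corresponding inequality for some $\beta\ne0$. ∎

**Theorem 4.3.** Choose orthonormal vectors $u_{j,i}$ for $0\le i\le j\le k-1$, and put $\theta=u_{0,0}$. Define $Au_{j,i}=u_{j,i-1}$ for $i\ge1$ and $Au_{j,0}=u_{j+1,0}$ for $j<k-1$. Let $A$ vanish on $u_{k-1,0}$ and on the orthogonal complement of all the $u_{j,i}$.

Then $A^j\theta=u_{j,0}$. Moreover, $(A^\top)^iu_{j,0}$ equals $\sum_{l=0}^iu_{j-l,i-l}$ if $i\le j$, and zero otherwise. For $i\le j$ it follows that

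$$\nabla_\theta\langle A^i\theta,A^j\theta\rangle=(1+\mathbf 1_{i=j})\sum_{l=0}^iu_{j-l,i-l}.$$

These vectors form a triangular system, so they are linearly independent. Independence survives a small perturbation of $A$, so we may make $A$ invertible.

A straight-line program that keeps its last $m$ inputs can compute

$$s_k=\sum_{0\le j-i<m}\beta_{ij}\langle y_i,y_j\rangle.$$

There are $\sum_{l=0}^{m-1}(k-l)=mk-m(m-1)/2$ coefficients, and Lemma A.3 applies. ∎

**Theorem 4.4(a).** Let $\mathbf 1$ be the all-ones vector and $\mathcal U=\mathbf 1^\perp$. The Lie algebra of $\mathcal G$ is nonzero and is invariant under conjugation by permutations. It is a subspace of

$$\mathfrak{so}(d)=\Lambda^2\mathcal U\oplus(\mathbf 1\wedge\mathcal U).$$

Exterior powers of the standard representation $\mathcal U$ of the symmetric group are irreducible (Fulton & Harris, 1991, Proposition 3.12). The two summands have different dimensions for $d\ge5$, so the Lie algebra contains one of them. Commutators of the second summand span the first. In either case, $\mathcal G\supset SO(\mathcal U)$.

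Let $\mathcal W$ be the orthogonal complement of $\mathbf 1$ and the columns of $Y$. Its dimension is at least $k+2\ge3$. The group $SO(\mathcal W)\subset\mathcal G$ fixes $Y$, so $DF(Y)$ commutes with it. This group has no nonzero invariant linear functional on $\mathcal W$, and the only linear maps of $\mathcal W$ that commute with it are scalars.

Hence there is a matrix $C$ such that $DF(Y)[\Delta]=(\Delta C,0)$ whenever the columns of $\Delta$ lie in $\mathcal W$. One probe with such a $\Delta$ of rank $k$ determines $C$. The directions with columns in $\mathcal W^\perp$ take at most $k(k+1)$ further probes.

**Theorem 4.4(b).** Choose $\theta$ outside the finitely many proper subspaces fixed by nonidentity elements of $\mathcal G$. Let $\chi$ be a smooth function equal to one near $\theta$ and to zero near the other points of its orbit. The function

$$s_1(y)=\sum_{U\in\mathcal G}\chi(Uy)\langle\beta,Uy\rangle$$

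is invariant under $\mathcal G$, is linear in $\beta\in\mathbb R^d$, and has gradient $\beta$ at $\theta$. Lemma A.3 completes the proof. ∎

### A.2 Finite Difference Error

**Theorem A.4.** *Suppose $DF$ is $\lambda$-Lipschitz on the Frobenius ball of radius $\epsilon\sqrt k$ around $Y$. If the probes in Algorithm 1 are replaced by forward differences with step $\epsilon$, the algorithm applies the adjoint of a linear map $J_\epsilon$ with*

$$\|J_\epsilon-DF(Y)\|_{\mathrm{op}}\le k\lambda\epsilon/2.$$

*Proof.* By isometric embedding, the small runs inherit the Lipschitz bound. Each of the at most $k^2$ orthonormal directions used for $K$ incurs an error of at most $\lambda\epsilon/2$. The Hilbert–Schmidt error of $K$ is thus at most $k\lambda\epsilon/2$. The direction used for $C$ has squared norm $k$, so the Frobenius error of $C$ obeys the same bound.

The backward sweep discards entries that would make an output depend on a later input. Their true values are zero, so discarding them increases neither error. The two terms of (2) have orthogonal domains and orthogonal ranges, so the operator error is at most the larger of the two bounds. ∎

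The bound has no explicit dependence on $d$ or on the conditioning of $Y$. The constant $\lambda$ refers to the solver with scripted inputs, and it may be much larger than the smoothness constant of $L$.
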